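# THE EXACT WORST-CASE COVERAGE OF EMPIRICAL LIKELIHOOD INTERVALS IN SAMPLE AVERAGE APPROXIMATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the empirical likelihood interval for the optimal value of a stochastic program with $p$ variables and $m$ expectation constraints, both fixed. We determine its worst-case asymptotic coverage for every pair of deterministic radii used at its two endpoints. The worst case is over concave programs whose Karush–Kuhn–Tucker conditions hold with standardized terms satisfying a Lindeberg condition. The program may change with the sample size, and we assume no uniqueness, smoothness or compactness. For $m\ge1$, the smallest valid squared radii are quantiles of the equal mixtures of $\chi^2_p$ and $\chi^2_{p+1}$ at the lower endpoint, and of $\chi^2_m$ and $\chi^2_{m+1}$ at the upper endpoint. Each uses the full error level, with no Bonferroni correction. For $m=0$, the upper squared radius falls below the $\chi^2_1$ quantile. The resulting interval is uniformly valid and lies inside the interval of Lam and Zhou on every sample. It is also asymptotically exact for compact Lipschitz problems with a unique solution and positive variance there.

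## 1 INTRODUCTION

Consider the stochastic program

$$z_0=\sup\{E[h(X;\theta)]:\ \theta\in\Theta,\ E[f_j(X;\theta)]\ge0,\ j=1,\dots,m\},\tag{1}$$

where $\Theta\subset\mathbb R^p$, $p\ge1$, $m\ge0$, and the law $P$ of $X$ is seen only through i.i.d. data $X_1,\dots,X_n$. Sample average approximation gives each observation weight $1/n$ and solves the resulting program. The empirical likelihood (EL) method (Owen 2001) lets the weights vary over a ball around the uniform weights, and reports the range of the optimal values as a confidence interval for $z_0$. This paper asks how large the ball has to be.

Earlier work gives two kinds of answer. Write $\chi^2_{q,\beta}$ for the $1-\beta$ quantile of $\chi^2_q$. For smooth problems with $m=0$, Lam and Zhou (2015, Theorem 1) show that the squared radius $\chi^2_{p+1,\beta}$ gives asymptotic coverage at least $1-\beta$, whether or not the solution is unique. Lam and Zhou (2017) use $\chi^2_{p+m+1,\beta}$ when there are constraints, and point out that these degrees of freedom may not be optimal. In the other direction, Duchi, Glynn, and Namkoong (2021) show that $\chi^2_{1,\beta}$ is asymptotically exact for compact Lipschitz problems with $m=0$ and a unique solution. With several solutions, their limiting coverage depends on the unknown solution set. Namkoong (2026) estimates such limits by a bootstrap, for directionally differentiable functions of a finite-dimensional mean at a fixed population value.

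We find the exact answer for deterministic radii. Theorem 1 gives the worst-case asymptotic coverage over concave programs with a Karush–Kuhn–Tucker (KKT) point, under a Lindeberg condition at that point alone. It also covers the smooth setting of Lam and Zhou (2015). The variables and the constraints turn out to burden different endpoints, so their numbers do not add. The two endpoints also do not have to split the error level $\beta$. For $m=0$, one pair of radii is both uniformly valid and, under the uniqueness and regularity conditions of Theorem 2, asymptotically exact.

Some ingredients are classical. The mixture $\frac12\chi^2_j+\frac12\chi^2_{j+1}$ is the least favorable law for testing membership in a convex cone (Perlman 1969; Kodde and Palm 1986), and the one-sided bounds implicit in our theorem are of that type. Obtaining the two sides of an interval from primal and dual feasibility is also familiar; see Budanova and Mbakop (2026) for linear programs. The new steps are a Gaussian inequality that controls both endpoints together, and a thinning argument that transfers it to the data without any empirical process condition.

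Section 2 states and proves the results for the optimal value. Section 3 treats the optimality gap. Section 4 compares the calibrations, and Section 5 gives numerical values.

## 2 QUANTIFYING UNCERTAINTY OF THE OPTIMAL VALUE

### 2.1 Empirical Likelihood Method with Two Radii

For a probability vector $w$ on the data, let $v(w)$ be the value of (1) with each expectation replaced by the $w$-weighted average, where $\sup\emptyset=-\infty$. Let $\mathcal W(r)$ be the set of probability vectors with $-2\sum_{i=1}^n\log(nw_i)\le r^2$. For $r,s>0$ define

$$\underline Z(r)=\inf_{w\in\mathcal W(r)}v(w),\qquad \overline Z(s)=\sup_{w\in\mathcal W(s)}v(w).\tag{2}$$

The intervals of Lam and Zhou take $r^2=s^2=\chi^2_{p+m+1,\beta}$. Throughout, $h$ and the $f_j$ are real-valued, the expectations in (1) exist, and the endpoints (2) are taken to be measurable.

### 2.2 Statistical Guarantees

Write $f=(f_1,\dots,f_m)$.

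**Assumption 1** Problem (1) has an optimal solution $\theta_0$, and one of the following holds.

(a) The set $\Theta$ is convex, and $h(x;\cdot)$ and $f_j(x;\cdot)$ are concave on it. There are $\lambda\in\mathbb R^m_+$ and a measurable $\mathbb R^p$-valued $g$ such that $\lambda^\top E[f(X;\theta_0)]=0$ and, with $L=h+\lambda^\top f$,

$$L(x;\theta)\le L(x;\theta_0)+g(x)^\top(\theta-\theta_0),\qquad E[g(X)]^\top(\theta-\theta_0)\le0\qquad\text{for all }x\text{ and }\theta\in\Theta.$$

(b) We have $m=0$, $h(x;\cdot)$ is differentiable, and $g=\nabla_\theta h(\cdot;\theta_0)$ has mean zero. Every finite weighted average $\sum_iw_ih(x_i;\cdot)$ attains its maximum on $\Theta$, and its maximizers are exactly its stationary points. In this case put $L=h$.

In both cases, $V=(h(X;\theta_0),f(X;\theta_0),g(X))$ has finite second moments.

Case (a) is the KKT condition. Case (b) is Assumption 1 of Lam and Zhou (2015) without its rank condition, with the weighted maxima attained as their notation presupposes.

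Write $V-EV=\Gamma G$ almost surely, where $G=G(X)$ has mean zero, identity covariance, and dimension equal to the rank of the covariance of $V$. We allow the whole problem $(P,\Theta,h,f)$ to depend on $n$, with $p$ and $m$ fixed.

**Assumption 2** For every $\epsilon>0$, $E[|G|^2;\,|G|>\epsilon\sqrt n]\to0$.

This is automatic when the problem does not depend on $n$. It also holds when $E|G|^3$ stays bounded.

Put $T_j(r)=\Pr(\chi^2_j>r^2)$, with $T_0=0$, and $\alpha_j=(T_j+T_{j+1})/2$. In particular, $\alpha_0$ is the standard normal tail. Define

$$M(r,s)=\max\{\alpha_p(r),\ \alpha_m(s),\ \alpha_0(r)+\alpha_0(s)\}.\tag{3}$$

The second term is redundant when $m=0$. The third is redundant when $m\ge1$, because $\alpha_j\ge T_1=2\alpha_0$ for $j\ge1$.

**Theorem 1** Fix $p\ge1$, $m\ge0$ and $r,s>0$.

(i) For every sequence of problems satisfying Assumptions 1 and 2,

$$\liminf_{n\to\infty}\Pr\big(z_0\in[\underline Z(r),\overline Z(s)]\big)\ge1-M(r,s).$$

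(ii) For every $\epsilon>0$ there is a fixed problem satisfying Assumption 1(a), with finitely supported $X$, whose coverage has limit superior at most $1-M(r,s)+\epsilon$. For $m=0$ it can be chosen to satisfy Assumption 1 of Lam and Zhou (2015) as well.

Since (i) holds along every sequence, it holds uniformly over all problems that satisfy Assumption 1 and a common bound on $E|G|^3$.

For $0<\beta<1/2$, define $r_*$ and $s_*$ by

$$\alpha_p(r_*)=\beta,\qquad\begin{cases}\alpha_m(s_*)=\beta&\text{if }m\ge1,\\ \alpha_0(s_*)=\beta-\alpha_0(r_*)&\text{if }m=0.\end{cases}\tag{4}$$

**Corollary 1** Under Assumptions 1 and 2, $[\underline Z(r_*),\overline Z(s_*)]$ has asymptotic coverage at least $1-\beta$. Among all pairs of radii with this guarantee, $(r_*,s_*)$ is the unique minimizer of $r+s$. Moreover,

$$r_*^2<\chi^2_{p+1,\beta},\qquad s_*^2<\chi^2_{m+1,\beta}.$$

Hence the interval lies inside that of Lam and Zhou on every sample.

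**Theorem 2** Consider a fixed problem with $m=0$ satisfying Assumption 1(a). Suppose that $\Theta$ is compact, that $h(x;\cdot)$ is Lipschitz with a square-integrable constant, and that $\sigma^2(\theta)=\operatorname{Var}h(X;\theta)$ is positive on the solution set $\Theta^*$.

(i) If $\Theta^*=\{\theta_0\}$, the coverage of $[\underline Z(r),\overline Z(s)]$ tends to $1-\alpha_0(r)-\alpha_0(s)$, and its length is $((r+s)\sigma(\theta_0)+o_p(1))/\sqrt n$. At $(r_*,s_*)$ the limiting coverage is exactly $1-\beta$.

(ii) If $\Theta^*$ has affine dimension $q\ge1$, Theorem 1(i) holds with $q$ in place of $p$.

### 2.3 Proofs

We first solve the problem for a Gaussian observation. We then show that each inequality $v(w)\le z_0$ or $v(w)\ge z_0$ that we need is witnessed by boundedly many linear equations in $w$. Such equations survive the deletion of a small random part of the sample, which lets us transfer the Gaussian bound to the data.

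#### 2.3.1 A Gaussian Inequality

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^k$, with density $\varphi$, and put

$$\mu_r(A)=\gamma\{z:\operatorname{dist}(z,A)>r\}.$$

A *half-subspace of codimension $j$* is a set that equals $\{y_1=\dots=y_j=0,\ y_{j+1}\ge0\}$ in some orthonormal coordinates.

**Proposition 1** Let $k=p+m+1$, and let $A,B\subset\mathbb R^k$ satisfy $A\cup B=\mathbb R^k$. Suppose that $A$ contains a half-subspace of codimension $p$. If $m\ge1$, suppose that $B$ contains a half-subspace of codimension $m$. If $m=0$, suppose that $A$ is star-shaped about $0$ and lies in a half-space whose boundary contains $0$. Then

$$\mu_r(A)+\mu_s(B)\le M(r,s).$$

Taking closures, we may assume that $A$ and $B$ are closed.

Let $\Phi$ be the standard normal distribution function. The Gaussian isoperimetric inequality (Borell 1975; Sudakov and Tsirelson 1978) gives $\mu_s(B)\le\Phi(\Phi^{-1}(b)-s)$, where $b=\gamma(B^c)$. By log-concavity, $\Phi(x-s)/\Phi(x)$ increases in $x$, and it equals $T_1(s)$ at $x=0$. Hence

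$$\mu_s(B)\le\gamma(B^c)\,T_1(s)\qquad\text{whenever }\gamma(B^c)\le1/2.\tag{5}$$

The next two lemmas show that enlarging $A$ gains enough to pay for this term.

**Lemma 1** If a closed set $A$ contains a half-subspace $H$ of codimension $j\ge1$, then $\mu_r(A)\le\alpha_j(r)-\gamma(A)T_j(r)$.

*Proof.* Write a standard Gaussian vector as $Z=\Pi+\varrho U$, where $\Pi$ is its projection on $H$ and $|U|=1$. Given $(\Pi,U)$, the distance $\varrho$ has the $\chi_l$ law, with $l=j$ if $Z_{j+1}>0$ and $l=j+1$ otherwise. Each case has probability $1/2$.

The $\chi_l$ density is log-concave, so $T_l$ is log-concave. Since $T_l(0)=1$, this gives $T_l(c+r)\le T_l(c)T_l(r)$ for $c\ge0$.

The set $\{u\ge0:\Pi+uU\notin A\}$ is open and omits $0$. Let $(c,c')$ be one of its components, with $c'\le\infty$. If $\varrho\in(c,c')$ and $\operatorname{dist}(Z,A)>r$, then $c+r<\varrho<c'$. This has conditional probability

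$$(T_l(c+r)-T_l(c'))^+\le T_l(r)\,(T_l(c)-T_l(c')).$$

Summing over components and taking expectations,

$$\mu_r(A)\le E[T_l(r);Z\notin A]=\alpha_j(r)-E[T_l(r);Z\in A].$$

Finally, $T_l\ge T_j$. ∎

**Lemma 2** Let $A\subset\mathbb R^{p+1}$ be closed and star-shaped about $0$. Suppose that it contains a ray from $0$ and lies in a half-space whose boundary contains $0$. With $a=\gamma(A)$,

$$\mu_r(A)\le(1-2a)\alpha_p(r)+2a\,\alpha_0(r).$$

*Proof.* For $t>0$, the section $A_t=\{u\in S^p:tu\in A\}$ is nonempty. Let $\vartheta(t)\in[0,\pi/2]$ be the angular radius of a cap with the same spherical measure. Because $A$ is star-shaped, $\vartheta$ is nonincreasing.

Put $\varrho=\sqrt{t^2+r^2}$ and $\omega=\arctan(r/t)$. If unit vectors $u,u'$ make an angle at most $\omega$, then

$$|\varrho u'-tu|^2\le\varrho^2+t^2-2\varrho t\cos\omega=r^2.$$

Lévy's isoperimetric inequality (Ledoux 2001, Section 2.1) says that among nonempty closed subsets of the sphere with given measure, a cap has the smallest $\omega$-neighborhood. So, on the sphere of radius $\varrho$, the closed $r$-neighborhood of $A$ has at least the measure of a cap of angle $\vartheta(t)+\omega$. This neighborhood also contains the ball of radius $r$.

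Under $\gamma$, the radius and polar angle have density $c\,e^{-\varrho^2/2}\varrho^p\sin^{p-1}\psi$. Use $\varrho\,d\varrho=t\,dt$ and $\varrho\sin(\psi+\omega)=t\sin\psi+r\cos\psi$ to obtain

$$1-\mu_r(A)\ge\gamma\{|z|\le r\}+c\int_0^\infty\!\!\int_{-\omega}^{\vartheta(t)}e^{-(t^2+r^2)/2}\,t\,(t\sin\psi+r\cos\psi)^{p-1}\,d\psi\,dt.$$

Equality holds for a ray, where $\vartheta\equiv0$, and for a half-space, where $\vartheta\equiv\pi/2$. The case of the ray shows that the ball and the range $\psi<0$ together contribute $1-\alpha_p(r)$. Therefore

$$\mu_r(A)\le\alpha_p(r)-\tfrac12E[J(\tau,\Psi);\Psi\le\vartheta(\tau)],\qquad J(t,\psi)=e^{-r^2/2}\Big(1+\frac{r\cot\psi}{t}\Big)^{p-1},$$

where $(\tau,\Psi)$ has the product density $2c\,e^{-t^2/2}t^p\sin^{p-1}\psi$ on $(0,\infty)\times(0,\pi/2)$. The case of the half-space gives $\frac12EJ=\alpha_p(r)-\alpha_0(r)$. Also, $\Pr(\Psi\le\vartheta(\tau))=2a$.

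Both $J$ and the indicator of $\{\psi\le\vartheta(t)\}$ are nonincreasing in each coordinate. Such functions of independent variables are positively correlated (Harris 1960). Thus $E[J;\Psi\le\vartheta(\tau)]\ge2a\,EJ$, which proves the lemma. ∎

*Proof of Proposition 1.* If $m=0$, then $\gamma(B^c)\le a=\gamma(A)\le1/2$. Lemma 2 and (5) give

$$\mu_r(A)+\mu_s(B)\le(1-2a)\alpha_p(r)+2a\,(\alpha_0(r)+\alpha_0(s))\le M(r,s).$$

Let $m\ge1$. Decreasing a radius can only increase the left side, so we may assume $\alpha_p(r)=\alpha_m(s)=M(r,s)$. The sets $A^c$ and $B^c$ are disjoint, and the hypotheses are symmetric. So we may also assume $b=\gamma(B^c)\le1/2$. Since $\gamma(A)\ge b$, Lemma 1 and (5) give

$$\mu_r(A)+\mu_s(B)\le M(r,s)-b\,(T_p(r)-T_1(s)).$$

It remains to show that $T_p(r)\ge T_1(s)$. Consider testing $W\sim\chi^2_1$ against $W\sim\chi^2_2$. The likelihood ratio increases in $W$, so rejecting when $W>s^2$ is most powerful at size $T_1(s)$, with power $T_2(s)$. The randomized test that rejects when $W$ plus an independent $\chi^2_{p-1}$ variable exceeds $r^2$ has size $T_p(r)$ and power $T_{p+1}(r)$.

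If $T_p(r)<T_1(s)$, the Neyman–Pearson lemma gives $T_{p+1}(r)\le T_2(s)$. Then $\alpha_p(r)<\alpha_1(s)\le\alpha_m(s)$, a contradiction. ∎

#### 2.3.2 Certificates

Fix points $x_1,\dots,x_N$ and a probability vector $w$ on them with positive entries. Put $K=2(p+1)(m+1)$. A *lower certificate* for $w$ is a subspace $\mathcal V\subset\mathbb R^N$ of dimension at most $K$ such that $v(\tilde w)\le z_0$ for every probability vector $\tilde w$ with $\tilde w-w\perp\mathcal V$. Zero entries are allowed in $\tilde w$. An *upper certificate* is defined in the same way with $v(\tilde w)\ge z_0$.

**Lemma 3** Under Assumption 1, $w$ has a lower or an upper certificate. If $m=0$, it has a lower certificate whenever $v(w)\le z_0$.

*Proof.* Put $f_0=h-z_0$ and $C_j=\{\theta\in\Theta:\sum_iw_if_j(x_i;\theta)\ge0\}$ for $0\le j\le m$. If some $\theta$ lies in every $C_j$, the $m+1$ vectors $(f_j(x_i;\theta))_{i\le N}$ span an upper certificate. For $m=0$, this covers the case $v(w)>z_0$.

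Suppose $v(w)\le z_0$ under Assumption 1(b), and let $\hat\theta$ be a maximizer for $w$. The vector $(h(x_i;\hat\theta))_i$ and the $p$ coordinate vectors of $(\nabla_\theta h(x_i;\hat\theta))_i$ span a lower certificate, because $\hat\theta$ remains stationary and keeps its value.

Under Assumption 1(a) we use the following fact. If $\phi_1,\dots,\phi_N$ are finite and concave on a nonempty convex set $D\subset\mathbb R^p$, and $\sum_iw_i\phi_i\le0$ on $D$, then there are affine functions $\ell_i$ with

$$\ell_i\ge\phi_i\ \text{ on }D,\qquad \sum_iw_i\ell_i\equiv0.\tag{6}$$

To see this, let $\psi_i=-w_i\phi_i$ on $D$ and $\psi_i=+\infty$ elsewhere. These convex functions have the same domain, so Rockafellar (1970, Theorem 16.4) gives vectors $y_i$ with $\sum_iy_i=0$ and $\sum_i\psi_i^*(y_i)=(\sum_i\psi_i)^*(0)\le0$. Take $w_i\ell_i(\theta)=\psi_i^*(y_i)-y_i^\top\theta$, and add a nonnegative constant to $\ell_1$.

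If $m=0$ and $v(w)\le z_0$, apply (6) to $f_0$ on $\Theta$. The $p+1$ vectors of coefficients of $(\ell_i)_i$ span a lower certificate.

It remains to treat $m\ge1$ with $\bigcap_jC_j=\emptyset$. By the Kakutani–Stone separation theorem, two disjoint convex sets can be enlarged to complementary convex sets (van de Vel 1993). Apply it successively to separate each $C_j$ from the intersection of the other current sets. This yields convex sets $H_j\supset C_j$ with convex complements and $\bigcap_jH_j=\emptyset$. The convex sets $D_j=\Theta\setminus H_j$ cover $\Theta$, and $\sum_iw_if_j(x_i;\cdot)<0$ on $D_j$.

For each nonempty $D_j$, take majorants $\ell_{ij}$ of $f_j(x_i;\cdot)$ from (6). The sets

$$\{\theta\in D_j:f_j(x_i;\theta)\ge\ell_{ij}(\theta)\},\qquad i=1,\dots,N,$$

are convex and have no common point. By Helly's theorem, those indexed by some $I_j$ with $|I_j|\le p+1$ already have none.

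Let $\mathcal V$ be spanned by the coefficient vectors of all $(\ell_{ij})_i$ and by the unit vectors indexed by $\bigcup_jI_j$. Its dimension is at most $K$. If $\tilde w-w\perp\mathcal V$, then $\tilde w_i=w_i>0$ on $I_j$, and so

$$\sum_i\tilde w_if_j(x_i;\theta)<\sum_i\tilde w_i\ell_{ij}(\theta)=0\qquad\text{for }\theta\in D_j.$$

Under $\tilde w$, every $\theta$ is therefore infeasible or has objective below $z_0$. ∎

This use of Helly's theorem resembles the counting of support constraints in Calafiore and Campi (2005).

#### 2.3.3 Thinning a Slightly Larger Sample

Append to $X$ and $G$ independent random signs, which the program ignores, so that $G$ has dimension exactly $k=p+m+1$. Assumption 2 is preserved. Choose $\eta=\eta_n\to0$ with $\eta\ge n^{-1/4}$ so slowly that

$$\eta^{-2}E[|G|^2;\,|G|>\eta\sqrt n]\to0.\tag{7}$$

Put $\delta=\sqrt\eta$, $N=\lceil(1+2\delta)n\rceil$ and $\tilde G=G\,1\{|G|\le\eta\sqrt n\}$. By (7), $\sqrt n\,E\tilde G\to0$.

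Draw a *pool* of $N$ i.i.d. points from $P$. Let $G_i$ be their values of $G$, and put

$$\bar G=\frac1N\sum_iG_i,\qquad Y'=\sqrt n\,\bar G,\qquad S=\frac1N\sum_i(G_i-\bar G)(G_i-\bar G)^\top.$$

Assumption 2 implies that $Y'$ converges in law to $\gamma$, and that $\Pr(\|S-\mathrm{Id}\|>\epsilon_n)\to0$ for some $\epsilon_n\to0$.

Fix $R>0$. Call the pool *regular* if $|Y'|\le R$, $\|S-\mathrm{Id}\|\le\epsilon_n$, $\max_i|G_i|\le\eta\sqrt n$, and $V-EV=\Gamma G$ at each of its points. By (7), the probability of a regular pool tends to $1-T_k(R)$.

For a regular pool and $y\in\mathbb R^k$, define

$$w_i(y)=\frac1N\Big(1+\frac{(y-Y')^\top S^{-1}(G_i-\bar G)}{\sqrt n}\Big).$$

Then

$$\sum_iw_i(y)=1,\qquad\sum_iw_i(y)G_i=y/\sqrt n.\tag{8}$$

Also $Nw_i(y)=1+O(\eta)$, uniformly in $i$ and in bounded $y$.

Given any pool and $|t|\le2R$, retain the points independently, point $i$ with probability

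$$\pi_i=(1-\delta)(1+t^\top\tilde G_i/\sqrt n).$$

For large $n$, $1-2\delta\le\pi_i\le1$. Let $n_1$ be the number retained. If $n_1\ge n$, select $n$ of the retained points uniformly at random. Let $I$ be their index set, and put $Y=n^{-1/2}\sum_{i\in I}G_i$.

**Lemma 4** Fix $0<\rho<\rho'$. The following hold conditionally on the pool, uniformly over regular pools and $|t|\le2R$.

(i) With probability tending to one, $n_1\ge n$. Moreover, $Y=Y'+t+o_p(1)$.

(ii) Let $y$ satisfy $|y-Y'-t|\le\rho$, and let $\mathcal V\subset\mathbb R^N$ be a subspace of dimension at most $K$, both chosen before the thinning. With probability tending to one, uniformly in $y$ and $\mathcal V$, there is a probability vector $\tilde w$ supported on $I$ with

$$\tilde w-w(y)\perp\mathcal V,\qquad -2\sum_{i\in I}\log(n\tilde w_i)\le\rho'^2.$$

*Proof.* The count $n_1$ has mean $(1-\delta)N(1+t^\top Y'/n)=(1-\delta)N+O(1)$ and variance at most $2\delta N$. Since $(1-\delta)N\ge(1+\delta-2\delta^2)n$, we have $n_1\ge n$ with probability tending to one. Also,

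$$c:=\frac{n_1}{(1-\delta)N}=1+o_p(n^{-1/2}).$$

For any vectors $b_i$ fixed before the thinning,

$$E\Big[\Big|\frac{n_1}{n}\sum_{i\in I}b_i-\sum_{i=1}^N\pi_ib_i\Big|^2;\ n_1\ge n\Big]=O(\delta)\sum_{i=1}^N|b_i|^2.\tag{9}$$

Indeed, the retention step has variance $\sum_i\pi_i(1-\pi_i)|b_i|^2$. The selection step is sampling without replacement. Its conditional variance is at most $\frac{n_1(n_1-n)}{n(n_1-1)}\sum_i|b_i|^2$, and $n_1-n\le N-n=O(\delta n)$.

Take $b_i=G_i/\sqrt n$. Then $\sum_i|b_i|^2=O(1)$ and

$$\sum_i\pi_ib_i=(1-\delta)\frac Nn\big(Y'+(S+\bar G\bar G^\top)t\big)=Y'+t+o(1).$$

This proves (i).

For (ii), write $w=w(y)$ and enlarge $\mathcal V$ to contain the all-ones vector. Let $q_i^\top$ be the rows of a matrix whose columns are an orthonormal basis of $\mathcal V$. Then $\sum_iq_iq_i^\top=\mathrm{Id}$ and $\sum_i|q_i|^2\le K+1$. Put

$$u_i=\frac{n_1w_i}{n\pi_i}\quad(i\in I),\qquad e=n\Big(\sum_{i\in I}u_iq_i-\sum_{i=1}^Nw_iq_i\Big),\qquad Q=\sum_{i\in I}q_iq_i^\top.$$

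Applying (9) with $b_i=nw_iq_i/\pi_i$ gives $e=o_p(1)$. Each index is omitted from $I$, on the event $n_1\ge n$, with probability $O(\delta)$. So the positive semidefinite matrix $\mathrm{Id}-Q$ has trace $o_p(1)$.

Define $\tilde w_i=u_i-q_i^\top Q^{-1}e/n$ on $I$, and $\tilde w_i=0$ elsewhere. This is the calibration adjustment of survey sampling (Deville and Särndal 1992). It gives $\sum_i\tilde w_iq_i=\sum_iw_iq_i$, so $\tilde w-w\perp\mathcal V$ and $\sum_i\tilde w_i=1$. Furthermore,

$$\sum_{i\in I}(n\tilde w_i-nu_i)^2=e^\top Q^{-1}e=o_p(1).$$

Next, put $d=S^{-1}(y-Y')-t$, so that $|d|\le\rho+o(1)$. A direct calculation gives

$$nu_i=c\,(1+\zeta_i),\qquad \zeta_i=\frac{d^\top(G_i-\bar G)-t^\top\bar G}{\sqrt n+t^\top G_i}.$$

Here $\max_i|\zeta_i|=O(\eta)$, and

$$\sum_{i=1}^N\zeta_i^2=(1+O(\eta))\frac Nn\big(d^\top Sd+(t^\top\bar G)^2\big)\le\rho^2+o(1).$$

Since $\sqrt n\,(c-1)=o_p(1)$, the numbers $\Delta_i=n\tilde w_i-1$, $i\in I$, satisfy

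$$\max_i|\Delta_i|=o_p(1),\qquad\sum_i\Delta_i^2\le\rho^2+o_p(1),\qquad\sum_i\Delta_i=0.$$

So $\tilde w$ is positive on $I$ with probability tending to one, and $-2\sum_i\log(1+\Delta_i)\le\rho^2+o_p(1)$. ∎

#### 2.3.4 The Coverage Bound

We now prove Theorem 1(i). Fix $0<r'<r$ and $0<s'<s$. Let $c_n(t)$ be the conditional probability, given the pool, that $n_1\ge n$ and that the interval (2) computed from the $n$ selected points covers $z_0$.

*Step 1: a bound for each regular pool.* Split $\Gamma$ into row blocks $\Gamma_h,\Gamma_f,\Gamma_g$, and put $\Gamma_L=\Gamma_h+\lambda^\top\Gamma_f$. Define

$$C_-=\{y:\Gamma_gy=0,\ \Gamma_Ly\le0\},\qquad C_+=\{y:\Gamma_fy=0,\ \Gamma_hy\ge0\}.$$

These contain half-subspaces of codimension $p$ and $m$, respectively. Let $D$ be the ball $\{|y|\le R+r+s\}$. For large $n$, $w(y)$ is positive on $D$.

For $y\in C_-\cap D$, the $k$ coordinate vectors of $(G_i)_i$ span a lower certificate for $w(y)$. To check this, let $\tilde w$ have the same average of $G$ as $w(y)$. By (8), its average of $g$ is $E[g(X)]$, and its average of $L(\cdot;\theta_0)$ is at most $z_0$. In case (a), its average of $L(\cdot;\theta)$ is then at most $z_0$ for all $\theta\in\Theta$, and weak duality gives $v(\tilde w)\le z_0$. In case (b), $\theta_0$ is stationary and hence optimal for $\tilde w$.

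For $y\in C_+\cap D$, the same vectors span an upper certificate, because $\theta_0$ is feasible with objective at least $z_0$. Now set

$$A=C_-\cup\{y\in D:w(y)\text{ has a lower certificate}\},\qquad B=C_+\cup A^c.$$

Every $y\in A\cap D$ has a lower certificate. By Lemma 3, every $y\in B\cap D$ has an upper certificate.

We claim that

$$\mu_{r'}(A)+\mu_{s'}(B)\le M(r',s').\tag{10}$$

For $m\ge1$ this is Proposition 1. For $m=0$, Lemma 3 gives $A\cap D=\{y\in D:v(w(y))\le z_0\}$. This set contains $0$, and it is convex because $v$ is a supremum of linear functions. Hence $A$ is star-shaped. Since $v(w(y))\ge z_0+\Gamma_hy/\sqrt n$, it lies in $\{\Gamma_hy\le0\}$. If $\Gamma_h\ne0$, Proposition 1 applies. If $\Gamma_h=0$, then $B=\mathbb R^k$, and (10) follows from Lemma 1.

Suppose that $|z|\le R$, $\operatorname{dist}(z,A)\le r'$ and $\operatorname{dist}(z,B)\le s'$. Put $t=z-Y'$. There is a point of $A\cap D$ within $(r+r')/2$ of $z$, and a point of $B\cap D$ within $(s+s')/2$ of $z$. Apply Lemma 4(ii) to these two points and their certificates. With probability $1-o(1)$, the selected sample has $\underline Z(r)\le z_0\le\overline Z(s)$. No measurable choice of certificates is needed, since the pool and $t$ are fixed.

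Together with (10), this shows that uniformly over regular pools,

$$\int_{|t|\le2R}\varphi(Y'+t)\,c_n(t)\,dt\ge1-M(r',s')-T_k(R)-o(1).\tag{11}$$

*Step 2: averaging over the pool.* We integrate over the local parameter $t$, as in the Hájek–Le Cam theory (van der Vaart 1998). Fix $t$. Conditionally on $n_1\ge n$, but not on the pool, the selected points are i.i.d. with law $P_t$, where

$$\frac{dP_t}{dP}=\frac{1+t^\top\tilde G/\sqrt n}{1+t^\top E\tilde G/\sqrt n}.$$

For a sample of size $n$, let $\mathcal C$ be the coverage event, and let $Y$ be $n^{-1/2}$ times its sum of $G$. Since $\varphi$ is bounded and Lipschitz, Lemma 4(i) gives

$$E[\varphi(Y'+t)c_n(t);\ \text{regular}]\le E_{P_t^n}[\varphi(Y);\mathcal C]+o(1).$$

Let $\Lambda=dP_t^n/dP^n$. Because $\sqrt n\,E\tilde G\to0$, a Taylor expansion and (7) give, under $P^n$,

$$\log\Lambda=t^\top Y-|t|^2/2+o_p(1),\qquad E\Lambda^2\le e^{|t|^2}+o(1).$$

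Thus $\Lambda\varphi(Y)-\varphi(Y-t)$ tends to zero in probability and is bounded in $L^2$. It therefore tends to zero in $L^1$, and

$$E[\varphi(Y'+t)c_n(t);\ \text{regular}]\le E_{P^n}[\varphi(Y-t);\mathcal C]+o(1).$$

Both expectations lie in $[0,\varphi(0)]$, so bounded convergence lets us integrate this inequality over $|t|\le2R$. Since $\int\varphi(Y-t)\,dt=1$, inequality (11) yields

$$\liminf_nP^n(\mathcal C)\ge1-M(r',s')-2T_k(R).$$

Let $R\to\infty$, $r'\uparrow r$ and $s'\uparrow s$. ∎

#### 2.3.5 Sharpness

To prove Theorem 1(ii), let $X=(X^0,X^1)$ be uniform on $\{-1,1\}\times\{-1,1\}^q$. Write $\bar X$ for the sample mean and $\bar X_w$ for the weighted mean. We first note that

$$\sup_{w\in\mathcal W(r)}\sqrt n\,|\bar X_w-\bar X|\le r+o_p(1).\tag{12}$$

By Jensen's inequality, we may take $w$ to be constant on repeated observations. Put $\Delta_i=nw_i-1$, so that $2\sum_i(\Delta_i-\log(1+\Delta_i))\le r^2$. Each term is nonnegative and, with probability tending to one, is repeated a number of times of order $n$. Hence $\max_i|\Delta_i|=o_p(1)$ and $\sum_i\Delta_i^2\le r^2+o_p(1)$, uniformly in $w$. The Cauchy–Schwarz inequality now gives (12).

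*The term $\alpha_p(r)$.* Take $q=p$, $\Theta=\mathbb R^p$, $f_j\equiv1$, and

$$h(x;\theta)=x^0+\theta^\top x^1-\big((|\theta|-\kappa)^+\big)^2,\qquad\kappa\ge0.$$

This objective is concave, continuously differentiable and coercive. Assumption 1(a) holds with $\theta_0=0$, $\lambda=0$ and $g(x)=x^1$. For $m=0$, so does Assumption 1 of Lam and Zhou (2015). We have $z_0=0$ and

$$v(w)=\bar X^0_w+\kappa|\bar X^1_w|+|\bar X^1_w|^2/4.$$

By (12), $\underline Z(r)\le0$ forces $\sqrt n\,\bar X$ to lie within $r+o_p(1)$ of the cone $K_\kappa=\{y^0+\kappa|y^1|\le0\}$. The asymptotic probability of a miss is therefore at least $\mu_r(K_\kappa)$. As $\kappa\to\infty$, these cones decrease to a ray in $\mathbb R^{p+1}$, so $\mu_r(K_\kappa)\to\alpha_p(r)$.

*The term $\alpha_0(r)+\alpha_0(s)$.* Take $\kappa=0$ in the same example. By (12),

$$\sqrt n\,\underline Z(r)\ge\sqrt n\,\bar X^0-r-o_p(1),\qquad\sqrt n\,\overline Z(s)\le\sqrt n\,\bar X^0+s+o_p(1).$$

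The two ways of missing are disjoint, and their probabilities are asymptotically at least $\alpha_0(r)$ and $\alpha_0(s)$.

*The term $\alpha_m(s)$, for $m\ge1$.* Take $q=m$. Let $u_0,\dots,u_m\in\mathbb R^m$ be the vertices of a simplex containing the ball of radius $\kappa$ about $0$. Set

$$\Theta=\{\theta:\theta_1\le0\},\qquad h=\theta_1+x^0+u_0^\top x^1,\qquad f_j=(u_j-u_0)^\top x^1-\theta_1.$$

Assumption 1(a) holds with $\theta_0=0$, $\lambda=0$ and $g=(1,0,\dots,0)$. Here $z_0=0$ and

$$v(w)=\bar X^0_w+\min_{0\le j\le m}u_j^\top\bar X^1_w\le\bar X^0_w-\kappa|\bar X^1_w|.$$

Thus $\overline Z(s)\ge0$ forces $\sqrt n\,\bar X$ to lie within $s+o_p(1)$ of $-K_\kappa\subset\mathbb R^{m+1}$. Letting $\kappa\to\infty$ gives $\alpha_m(s)$. ∎

#### 2.3.6 Calibration and Exactness

*Proof of Corollary 1.* By Theorem 1, a pair of radii has the stated guarantee exactly when $M(r,s)\le\beta$. For $m\ge1$, this means $r\ge r_*$ and $s\ge s_*$. The comparisons with $\chi^2$ quantiles follow from $\alpha_j<T_{j+1}$, which also gives $r_*^2<\chi^2_{p+1,\beta}$ for $m=0$.

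For $m=0$, we have $2\alpha_0(r_*)<\alpha_p(r_*)=\beta$. So $\alpha_0(s_*)>\beta/2$, which gives $s_*^2<\chi^2_{1,\beta}$ and $s_*<r_*$. The valid pairs are those with $r\ge r_*$ and $s\ge s(r)$, where $\alpha_0(r)+\alpha_0(s(r))=\beta$. On this range $s(r)<r$, and the derivative of $s(r)$ is $-e^{(s(r)^2-r^2)/2}>-1$. Hence $r+s(r)$ is strictly increasing. ∎

*Proof of Theorem 2.* Under our compactness, Lipschitz and moment conditions, Duchi, Glynn, and Namkoong (2021, Section 2.2) prove that, uniformly in $\theta$,

$$\max_{w\in\mathcal W(s)}\sum_iw_ih(X_i;\theta)=\frac1n\sum_ih(X_i;\theta)+\frac{s\,\hat\sigma(\theta)}{\sqrt n}+o_p(n^{-1/2}),$$

where $\hat\sigma^2$ is the sample variance. The same statement applies to $-h$. By the minimax theorem (Sion 1958), $\underline Z(r)=\max_\theta\min_{w\in\mathcal W(r)}\sum_iw_ih(X_i;\theta)$.

The Lipschitz condition implies that $\hat\sigma\to\sigma$ uniformly in probability. It also implies that $\mathbb G_n(\theta)=n^{-1/2}\sum_i(h(X_i;\theta)-E[h(X;\theta)])$ converges weakly in $C(\Theta)$. The maximizers defining both endpoints therefore approach $\Theta^*$. Using $E[h(X;\theta)]\le z_0$ and asymptotic equicontinuity, we obtain

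$$\sqrt n\,(\underline Z(r)-z_0)=\max_{\Theta^*}(\mathbb G_n-r\sigma)+o_p(1),\qquad\sqrt n\,(\overline Z(s)-z_0)=\max_{\Theta^*}(\mathbb G_n+s\sigma)+o_p(1).$$

Part (i) follows from the central limit theorem.

For (ii), restrict the problem to $\Theta^*$. The restricted problem satisfies Assumption 1(a) with $q$ variables, and its endpoints have the same expansions. Since $\min_{\Theta^*}\sigma>0$, the original interval contains the restricted interval with radii $r'<r$ and $s'<s$, with probability tending to one. Apply Theorem 1(i) to the restricted problem, and let $r'\uparrow r$ and $s'\uparrow s$. ∎

## 3 QUANTIFYING UNCERTAINTY OF THE OPTIMALITY GAP

Let $\hat\theta$ be a fixed feasible solution, with gap $\Delta=z_0-E[h(X;\hat\theta)]$. Replace $h(x;\theta)$ by $h(x;\theta)-h(x;\hat\theta)$. This preserves the concavity, KKT and stationarity conditions, and the new optimal value is $\Delta$. Theorem 1(i) therefore gives the following improvement of Theorem 4 of Lam and Zhou (2015).

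**Corollary 2** Suppose that Assumptions 1 and 2 hold, with the first coordinate of $V$ replaced by $h(X;\theta_0)-h(X;\hat\theta)$. Then the interval (2) for the modified objective covers $\Delta$ with asymptotic probability at least $1-M(r,s)$. With the radii (4), this bound equals $1-\beta$.

## 4 COMPARISON WITH EARLIER CALIBRATIONS

In the setting of Lam and Zhou (2015), Corollary 1 reduces both radii and makes the guarantee uniform. No other valid deterministic pair has a smaller sum. For concave programs with constraints, it also settles the question about degrees of freedom raised by Lam and Zhou (2017). If one common radius is wanted and $d=\max(p,m)$, the smallest valid choice solves $\alpha_d(r)=\beta$. Its square lies between $\chi^2_{d,\beta}$ and $\chi^2_{d+1,\beta}$, compared with their $\chi^2_{p+m+1,\beta}$.

For $m=0$, our interval has the same exact limiting coverage as that of Duchi, Glynn, and Namkoong (2021) under the conditions of Theorem 2(i). It remains valid at and near ties, where theirs can undercover. It is longer than theirs in the regular case, and Theorem 1(ii) shows that this cost cannot be avoided with deterministic radii.

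Data-dependent calibrations, such as that of Namkoong (2026), can be shorter on particular problems, and we claim no optimality against them. Our results are asymptotic with $p$ and $m$ fixed, and give no rate of convergence. They change only the radii, so the programs in (2) are as hard to solve as before.

## 5 NUMERICAL ILLUSTRATION

Table 1 evaluates (3) and (4) at $\beta=0.05$. The radius ratio is $(r_*+s_*)/(2\sqrt{\chi^2_{p+m+1,\beta}})$. Under the conditions of Theorem 2(i), it is the limiting ratio of our length to that of Lam and Zhou. The last column is the worst-case asymptotic coverage when $r^2=s^2=\chi^2_{1,\beta}$.

| $p$ | $m$ | $\chi^2_{p+m+1,\beta}$ | $r_*^2$ | $s_*^2$ | Radius ratio | Worst-case coverage of the $\chi^2_1$ calibration |
|---|---|---|---|---|---|---|
| 1 | 0 | 5.99 | 5.14 | 3.14 | 0.82 | 0.90 |
| 5 | 0 | 12.6 | 11.9 | 2.71 | 0.72 | 0.36 |
| 10 | 0 | 19.7 | 19.0 | 2.71 | 0.68 | 0.04 |
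| 1 | 1 | 7.81 | 5.14 | 5.14 | 0.81 | 0.90 |
| 5 | 5 | 19.7 | 11.9 | 11.9 | 0.78 | 0.36 |
| 10 | 10 | 32.7 | 19.0 | 19.0 | 0.76 | 0.04 |

Table 1: Calibrations at the 95% level.

The first row applies to conditional value-at-risk, the example of Lam and Zhou (2015). Its negative at level $\nu$ is the value of (1) with $h(x;\theta)=-\theta-(x-\theta)^+/(1-\nu)$. This function is not differentiable, but Assumption 1(a) holds whenever $E[(X^+)^2]<\infty$. Take $\theta_0$ to be a $\nu$-quantile, and choose the supergradient at $x=\theta_0$ so that $E[g(X)]=0$. For $p=1$ and $m=0$, we have $r_*+s_*\approx4.04$. The corresponding sums are $4.90$ for the $\chi^2_2$ calibration and $3.92$ for the $\chi^2_1$ calibration.
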